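# Sharp Kernel Conditions for Spectral Clustering on Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which kernels allow spectral clustering, with a vanishing bandwidth, to estimate the components of a density level set in $\mathbb R^d$. Existing guarantees require tails which decay faster than every polynomial. Under a mild regularity condition on the kernel, we show that consistency holds for continuously differentiable densities if and only if the kernel's truncated second moment is slowly varying. For tails of order $t^{-\beta}$ this means $\beta\ge d+2$. For Lipschitz densities the exact condition is $\beta\ge d+2+2(d-1)\theta$, where the density threshold is lowered by the $\theta$-th power of the bandwidth. Consistency is uniform over the retained points, holds for three standard Laplacians, and allows the bandwidth to vanish arbitrarily slowly. Below the thresholds, two different components can have almost the same distribution in the eigenvector representation.

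## 1 Introduction

A maximum margin clustering places the groups of a data set as far apart as possible. Outliers easily dominate this criterion, so one usually discards points of low estimated density first. What remains approximates a level set
$$\mathcal L=\{x\in\mathbb R^d: p(x)\ge\lambda\}$$
of the underlying density $p$. The connected components of $\mathcal L$ are clusters in the sense of Hartigan (1975).

Hofmeyr (2018) proved that spectral clustering approaches the maximum margin solution as the bandwidth $\sigma$ tends to zero. He deduced that it consistently estimates the components of $\mathcal L$, and their number, from the points whose estimated density exceeds $\lambda-r_n$, where $r_n\asymp\sigma_n^\theta$. That theorem requires a kernel satisfying
$$K(s)/K(t)\le A\exp(-(s-t)^\alpha),\qquad 0\le t\le s, \tag{1}$$
and a bandwidth satisfying $n^{-1/(d+1)}<\sigma_n<(\log n)^{-\nu}$ with $\nu>1/\alpha$.

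In this paper (1) is replaced by necessary and sufficient conditions. Of the bandwidth we require only $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$. Write
$$M(t)=\int_0^t s^{d+1}K(s)\,ds .$$
Under the standing assumptions of Section 4, the conditions are as follows.

| Target | Necessary and sufficient condition |
|---|---|
| Maximum margin solutions of finite sets (graph with loops) | $K(at)/K(t)\to0$ for every $a>1$ |
| Level sets of $C^1$ densities | $M(2t)/M(t)\to1$ |
| Level sets of Lipschitz densities, for $K(t)\asymp(1+t)^{-\beta}$ | $\beta\ge d+2+2(d-1)\theta$ |

The last two rows are the main result, stated as Theorem 12. The first row shows that polynomial kernels fail to produce maximum margins in general. The main result therefore needs an argument which does not pass through the maximum margin limit.

Section 2 reviews related work and Section 3 describes the algorithms. Sections 4.1 and 4.2 give deterministic eigenvector and eigenvalue bounds, which Section 4.3 applies to maximum margins. Section 4.4 proves consistency on level sets, and Section 4.5 proves that the conditions are necessary. Section 5 discusses the results.

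## 2 Relation to Existing Work

The closest work is that of Hofmeyr (2018), whose estimator and assumptions on the density we adopt. Statements attributed to that paper refer to its arXiv version. Pelletier and Pudlo (2011) had earlier treated level sets using a compactly supported kernel and a fixed bandwidth. Arias-Castro (2011) proved exact recovery for the algorithm of Ng, Jordan and Weiss (2002) on clusters sampled near volume-regular sets, with kernels decaying faster than every polynomial. Both Arias-Castro and Hofmeyr make the weights between clusters smaller than every power of $n$. With polynomial tails and our bandwidths this never happens.

Schiebinger, Wainwright and Yu (2015) and García Trillos, Hoffmann and Hosseini (2021) show that most points from a well separated mixture are embedded in orthogonal cones. Hashemian (2026) relates diffusion hierarchies to density hierarchies under a metastability condition. Boedihardjo, Deng and Strohmer (2021) give an entrywise bound for the unnormalised Laplacian, and our quantity $T$ below is essentially the reciprocal of their $\ell^\infty$ eigengap. Their bound depends on the balance of the cluster sizes, and passing to the ordinary eigengap costs a factor $\log n$. We have to avoid both losses.

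The exponent $d+2$ is familiar from continuum limits. García Trillos and Slepčev (2018) obtain a differential operator on a connected domain when $M$ is bounded. Antil, Berry and Harlim (2021) obtain fractional operators from heavy tails. Davoli, Di Fratta and Pagliari (2023) give sharp conditions for nonlocal energies to have local limits. We know of no earlier characterisation of the kernels which recover level set components, and no earlier appearance of the second threshold.

Three tools are borrowed. Lemma 2 uses Stampacchia's (1965) truncation method, with a sum resembling the spectral profile bound of Goel, Montenegro and Tetali (2006). Lemma 6 is a sampled form of the nonlocal Poincaré inequalities studied by Ponce (2004). Lemma 10 is a version of Whitney's (1935) function which is not constant on a connected set of critical points.

## 3 Graph Laplacians and Spectral Clustering

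Let $V\subset\mathbb R^d$ have at most $n$ points, and let $\mu$ give mass $1/n$ to each. Put $W(x,y)=K(|x-y|/\sigma)$. For $S\subset\mathbb R^d$ and $u:V\to\mathbb R$ define
$$L_Su(x)=\int_S W(x,y)(u(x)-u(y))\,d\mu(y),\qquad E_S(u)=\frac12\iint_{S\times S}W(x,y)(u(x)-u(y))^2\,d\mu\,d\mu .$$
We consider the unnormalised Laplacian $\mathbf L$, the normalised Laplacian $\mathbf L_{\rm N}$, and the normalised Laplacian $\mathbf L_{{\rm N}_0}$ of the graph without loops. They correspond to the eigenproblem $L_Vu=e\,wu$ with, respectively,
$$w(x)=1,\qquad w(x)=\sigma^{-d}\int_V W(x,y)\,d\mu(y),\qquad w(x)=\sigma^{-d}\int_{V\setminus\{x\}} W(x,y)\,d\mu(y).$$

Let $0=e_1\le e_2\le\cdots$ be the eigenvalues, and let $u_1,u_2,\dots$ be any corresponding eigenvectors which are orthonormal in $L^2(w\mu)$. The eigenvalues of the usual matrices are $ne_i$ in the first case and $\sigma^{-d}e_i$ in the other two. Up to a common scalar, the representation used to find $c$ clusters is $F=(u_1,\dots,u_c)$.

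For a partition $C_1,\dots,C_c$ of $V$, let $v_l=\int_{C_l}w\,d\mu$. We measure the error of the representation by
$$\rho=\min_{o_1,\dots,o_c}\ \max_l\ \max_{x\in C_l}\big|\sqrt{v_l}\,F(x)-o_l\big|,$$
where the minimum is over orthonormal bases of $\mathbb R^c$. Multiplying $w$ by a constant does not change $\rho$. If $x,y\in C_l$ and $z\in C_m$ with $m\ne l$, then
$$|F(x)-F(y)|\le 2\rho\, v_l^{-1/2},\qquad |F(x)-F(z)|\ge(1-\sqrt2\rho)\,(v_l^{-1}+v_m^{-1})^{1/2}. \tag{2}$$
When $\rho<1/3$, two points belong to the same cluster exactly when their images make an angle of less than $\pi/4$. Thus $\rho\to0$ implies eventual exact recovery of the partition.

## 4 Kernel Tails, Maximum Margins and Level Sets

We first bound $\rho$ for an arbitrary partition. We then estimate the terms of this bound for a truncated sample, and finally construct densities on which spectral clustering fails.

**Notation and terminology.** Throughout, $d\ge2$. We write $\mathcal B(x,s)$ for a closed ball, $S^s$ for the closed $s$-neighbourhood of a set $S$, and $|S|$ for its volume. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, or on the points and functions concerned, unless stated otherwise. We put $\operatorname{osc}u=\max u-\min u$ and $\operatorname{Var}_S(u)=\min_a\int_S(u-a)^2d\mu$. By the Cauchy–Schwarz inequality,
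$$\int_S u^2d\mu\le2\operatorname{Var}_S(u)\quad\text{whenever }\ \mu(S\cap\{u\neq0\})\le\mu(S)/2. \tag{3}$$

**Assumptions on the kernel.**

- **K1.** $K$ is positive and non-increasing, with $K(0)=1$.
- **K2.** There are $A>0$ and $b>d$ such that $K(st)\le As^{-b}K(t)$ for all $s,t\ge1$.

These are assumed throughout. Condition (1) implies K2 for every $b$. Any kernel with $K(t)\asymp(1+t)^{-\beta}$ and $\beta>d$ also satisfies K2. By K1, $M(2t)\le2^{d+2}M(t)$.

We call $M$ *slowly varying* if $M(2t)/M(t)\to1$ as $t\to\infty$. This is equivalent to
$$t^{d+2}K(t)/M(t)\to0. \tag{4}$$
Indeed, $t^{d+2}K(t)\lesssim M(t)-M(t/2)$, while $\log(M(2t)/M(t))=\int_t^{2t}s^{d+1}K(s)/M(s)\,ds$.

**Assumptions on the density and the level $\lambda>0$.**

- **A1.** $p$ is Lipschitz, and $\mathcal L$ has components $\ell_1,\dots,\ell_c$, with $1\le c<\infty$.
- **A2.** There are $C>0$ and $\lambda_0<\lambda$ such that $\operatorname{dist}(x,\mathcal L)\le C(\lambda-p(x))$ whenever $\lambda_0\le p(x)<\lambda$.

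A Lipschitz density vanishes at infinity, so $\mathcal L$ is compact. We call $\mathcal L$ *regular* if each component is the closure of a Lipschitz domain.

If $p$ is $C^1$, then A2 forces $\mathcal L$ to be regular. To see this, take $z\in\partial\mathcal L$ and points $x_k\notin\mathcal L$ tending to $z$. Let $z_k\in\mathcal L$ be nearest to $x_k$. Applying A2 along the segment from $z_k$ to $x_k$ gives $|\nabla p(z_k)|\ge1/C$. Hence $\nabla p(z)\ne0$, and the implicit function theorem applies.

**Assumptions on the estimation scheme.** Let $X_1,X_2,\dots$ be i.i.d. with density $p$. Spectral clustering with bandwidth $\sigma_n$ is applied to
$$V=\{X_i: i\le n,\ \hat p_n(X_i)>\lambda-r_n\}.$$
The scheme $(\sigma_n,r_n,\hat p_n)$, with $\sigma_n$ and $r_n$ deterministic, is *admissible* if
$$\sigma_n\lesssim r_n\to0,\qquad n\sigma_n^d/\log n\to\infty,$$
and $\|\hat p_n-p\|_\infty=o(r_n)$ almost surely for every Lipschitz density $p$.

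The last property is also the one on which Hofmeyr's proof rests. A standard kernel estimator with its own bandwidth has uniform error $O((\log n/n)^{1/(d+2)})$ almost surely, by the usual bias bound and the deviation bound of Giné and Guillou (2002). It can therefore be used whenever $r_n$ is of larger order. We usually omit the subscript $n$.

### 4.1 Eigenvector Bounds for Graph Laplacians

For a cluster $C$, let $T(C)$ be the smallest number such that
$$\operatorname{osc}_C u\le T(C)\max_C|L_Cu|\quad\text{for all }u.$$
Given a partition, let $\kappa$ be the largest weight between different clusters, with $\kappa=0$ if $c=1$. Put
$$T=\max_lT(C_l),\qquad \bar w=\max_V w,\qquad \chi=\max_l\frac{\bar w\,\mu(C_l)}{v_l}\ge1 .$$

**Lemma 1.** *If $\eta:=3\sqrt c\,\chi\kappa T\le1/2$, then $\rho\le4c^2\eta$.*

*Proof.* If $f$ is constant on each cluster, then
$$E_V(f)\le\kappa\int f^2d\mu\le(\chi\kappa/\bar w)\int f^2w\,d\mu.$$
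The min–max principle gives
$$e_c\le\chi\kappa/\bar w. \tag{5}$$
Fix $u=u_i$ with $i\le c$. Put $m_l=\max_{C_l}|u|$ and $S=\max_l\sqrt{v_l}\,m_l$. On $C_l$ we have $L_{C_l}u=e_iwu-L_{V\setminus C_l}u$, and so
$$|L_{C_l}u|\le\kappa\Big((\chi+1)m_l+\sum_j\mu(C_j)m_j\Big).$$
Moreover $v_l\le\bar w$, and
$$\sum_j\mu(C_j)m_j\le S\sqrt{\chi/\bar w}\,\sum_j\sqrt{\mu(C_j)}\le S\sqrt{c\chi/\bar w}.$$
Therefore
$$\sqrt{v_l}\operatorname{osc}_{C_l}u\le\kappa T(\chi+1+\sqrt{c\chi})S\le\eta S.$$
The normalisation of $u$ gives $\min_{C_l}|u|\le v_l^{-1/2}$, so $S\le1+\eta S$. Hence $S\le2$ and $\sqrt{v_l}\operatorname{osc}_{C_l}u\le2\eta$.

Let $O_{li}=v_l^{-1/2}\int_{C_l}u_iw\,d\mu$. For $x\in C_l$, the vector $\sqrt{v_l}F(x)$ is within $2\sqrt c\,\eta$ of the $l$-th row of $O$. The matrix $I-O^\top O$ is the Gram matrix of $u_1,\dots,u_c$ after their weighted cluster means have been subtracted. It is positive semidefinite, with trace at most $4c^2\eta^2$. Replacing the singular values of $O$ by ones therefore gives an orthogonal matrix within operator distance $4c^2\eta^2$ of $O$. Its rows show that $\rho\le2\sqrt c\,\eta+4c^2\eta^2\le4c^2\eta$. ∎

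The next lemma bounds $T(C)$. The iteration in its proof stops at the mass of a neighbourhood rather than at the mass of one point, which is why no factor $\log n$ appears.

**Lemma 2.** *Let $a,\gamma>0$ satisfy $\mu\{y\in C:W(x,y)\ge\gamma\}\ge2a$ for every $x\in C$. For $a<m\le\mu(C)/2$, suppose that*
$$\int_Cv^2d\mu\le P(m)E_C(v)\quad\text{for all }v:C\to\mathbb R\text{ with }\mu\{v\ne0\}\le m .$$
*Then, with $m_j=4^{-j}\mu(C)/2$,*
$$T(C)\le\frac2{a\gamma}+4\sum_{j\ge0:\ m_j>a}P(m_j).$$

*Proof.* Take $u:C\to\mathbb R$. Let $f=\max|L_Cu|$, and let $t_0$ be a median of $u$. Suppose that $m_j>a$ and $\mu\{u>t_j\}\le m_j$, and put $v=(u-t_j)_+$. With norms in $L^2(\mu)$,
$$\|v\|^2/P(m_j)\le E_C(v)\le\int_Cv\,L_Cu\,d\mu\le f\sqrt{m_j}\,\|v\|.$$
By Chebyshev's inequality, $t_{j+1}=t_j+2fP(m_j)$ satisfies $\mu\{u>t_{j+1}\}\le m_{j+1}$.

Continue until the first $J$ with $m_J\le a$, and let $x$ maximise $u$. Every term of $L_Cu(x)$ is non-negative. The points $y$ with $W(x,y)\ge\gamma$ and $u(y)\le t_J$ have mass at least $a$. Hence $f\ge a\gamma(u(x)-t_J)$, which bounds $\max u-t_0$. Apply the same argument to $-u$ and add the two bounds. ∎

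### 4.2 Eigenvalue Bounds for Graph Laplacians

The same quantities control the gap after the $c$-th eigenvalue.

**Lemma 3.** *We have $e_c\le\chi\kappa/\bar w$ and $e_{c+1}\ge1/(T\bar w)$.*

*Proof.* The first bound is (5). Suppose that $L_{C_l}u=eu$ on $C_l$, with $e>0$ and $u\neq0$. Then $u$ has mean zero, so $\max|u|\le\operatorname{osc}u\le Te\max|u|$, and $e\ge1/T$. It follows that $E_V(u)\ge T^{-1}\int u^2d\mu$ whenever $u$ has $\mu$-mean zero on every cluster. These functions form a subspace of codimension $c$, and the min–max principle completes the proof. ∎

### 4.3 Maximum Margins from Graph Laplacians

Here $V$ is a fixed set of $n$ points and $\sigma\to0$. Suppose that each cluster is connected by steps of length at most $\delta$, and that the smallest distance between clusters is $\Delta>\delta$. The partition is then the maximum margin solution. Sufficiency in part (a) below is essentially Hofmeyr's argument. His version of part (b) has the constant 3 in place of 2.

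**Proposition 4.**

*(a) For $\mathbf L$ and $\mathbf L_{\rm N}$, we have $\rho\to0$ for every such set and partition if and only if $K(at)/K(t)\to0$ as $t\to\infty$ for every $a>1$.*

*(b) Let $K(t)=\exp(-t^\alpha)$, and let every cluster have at least two points. For $\mathbf L_{{\rm N}_0}$ we have $\rho\to0$ if $\Delta^\alpha>2\delta^\alpha$. The constant 2 cannot be reduced.*

*Proof.* For sufficiency, constants may depend on $V$. Summing along a path in a cluster $C$ gives
$$K(\delta/\sigma)(\operatorname{osc}_Cu)^2\lesssim E_C(u)\le\operatorname{osc}_Cu\cdot\max_C|L_Cu|.$$
Thus $T\lesssim1/K(\delta/\sigma)$. Also $\chi\lesssim1$ in (a), and $\chi\lesssim1/K(\delta/\sigma)$ in (b). Lemma 1 now applies.

For necessity take $c=2$ and suppose that $\rho\to0$. Keeping only the shortest edge between the clusters in $E_V(u_1)+E_V(u_2)$, and using (2), gives
$$e_2\ge(1-o(1))\,K(\Delta/\sigma)/(n^2v_2). \tag{6}$$

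For (a), suppose that $K(at_j)\ge\varepsilon K(t_j)$ with $t_j\to\infty$. On a line, take $C_1=\{1,\dots,n-1\}$, $C_2=\{n-1+a\}$ and $\sigma=1/t_j$. After rescaling we have $w\to1$, so (6) gives $e_2\ge(\varepsilon-o(1))K(t_j)/n$. Using the coordinate as a test function, together with K2 and $b>2$, gives
$$e_2\le C'n^{-3}\sum_{k\le n}k^2K(kt_j)\le C'A\,K(t_j)/n^2,$$
with $C'$ independent of $n$. These bounds conflict when $n$ is large.

For (b), let $\delta^\alpha<\Delta^\alpha<2\delta^\alpha$, and choose $\varepsilon>0$ with $\Delta^\alpha<2\delta^\alpha-\varepsilon^\alpha$. Take six collinear points with successive gaps $\varepsilon,\delta,\varepsilon,\Delta,\delta$, and let $C_2$ consist of the last two. Drop the factor $\sigma^{-d}$ from $w$. Then (6) gives $e_2\gtrsim K(\Delta/\sigma)/K(\delta/\sigma)$. Testing with the indicator of the first two points gives $e_2\lesssim K(\delta/\sigma)/K(\varepsilon/\sigma)$. These bounds conflict as $\sigma\to0$. ∎

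### 4.4 Consistent Estimation of Level Set Components

In this subsection we assume A1, A2 and an admissible scheme. All bounds hold almost surely for large $n$.

**Lemma 5.** *There is a constant $B\ge1$, with $Br\ge\sigma$, such that the following hold.*

1. *$V\subset\mathcal L^{Br}$, and $V$ contains every sample point in $\mathcal L^{r/B}$. In particular, the sets $C_l=V\cap\ell_l^{Br}$ partition $V$.*
2. *Fix $\varepsilon>0$. For all $x$ and all $s\ge\varepsilon\sigma$ we have $\mu(\mathcal B(x,s))\lesssim s^d$. If also $\mathcal B(x,s)\subset\mathcal L^{r/B}$, then $\mu(\mathcal B(x,s))\gtrsim s^d$. The constants depend only on $d$, $\lambda$ and an upper bound for $p$.*
3. *For each of the three Laplacians, $\bar w\asymp1$ and $\chi\lesssim1$.*

*Proof.* If $B$ is at least twice the Lipschitz constant of $p$, then $p\ge\lambda-r/2$ on $\mathcal L^{r/B}$, so $\hat p_n>\lambda-r$ there. A retained point has $p>\lambda-2r$, so by A2 it lies within $2Cr$ of $\mathcal L$. This proves part 1.

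For part 2, use a grid of side $h=\varepsilon\sigma/(2\sqrt d)$. Only $O(n)$ of its cubes meet $\mathcal L^1$, and $nh^d/\log n\to\infty$. By Chernoff's bound and the Borel–Cantelli lemma, each of these cubes eventually has empirical mass at most $2\|p\|_\infty h^d$. Those on which $p\ge\lambda/2$ have mass at least $\lambda h^d/4$. Cubes meeting $\mathcal B(x,s/2)$ lie in $\mathcal B(x,s)$, and cubes meeting $\mathcal B(x,s)$ lie in $\mathcal B(x,2s)$. Both bounds follow.

Part 3 is trivial when $w=1$. Otherwise, summing over dyadic annuli and using K2 gives $w\lesssim1$. A ball of radius $\min(\sigma,r/(2B))$ gives $w\gtrsim1$ on $\mathcal L^{r/(2B)}$, since removing a loop subtracts only $1/(n\sigma^d)\to0$. Now take a maximal $r$-separated subset of $\ell_l$. The balls of radius $r/(3B)$ about its points are disjoint, and those of radius $(B+1)r$ cover $C_l$. By part 2, $\mu(\ell_l^{r/(2B)})\gtrsim\mu(C_l)$, and hence $v_l\gtrsim\mu(C_l)$. ∎

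From now on $\rho$ refers to this partition. We call spectral clustering *consistent* if $\rho\to0$ almost surely. Define
$$\Phi(s)=s^{-2}\sigma^{d+2}M(s/\sigma),\qquad G=r^dK((B+1)r/\sigma).$$
Changing $s$ by a bounded factor changes $\Phi(s)$ by a bounded factor.

A *cell of size $s$* is the image of $[0,s]^d$ under a bi-Lipschitz map into $\mathbb R^d$, whose constant is bounded independently of $n$. Such a cell has diameter $\lesssim s$. By invariance of domain, it contains a ball of radius $\gtrsim s$.

**Lemma 6.** *If $R\subset\mathcal L^{r/B}$ is a cell of size $s\gtrsim\sigma$, then $\operatorname{Var}_R(u)\lesssim E_R(u)/\Phi(s)$ for all $u$.*

*Proof.* Fix $t\ge\sigma$. Partition $[0,s]^d$ into $k^d$ cubes of side $h=s/k\asymp\min(t,s)$. Choose $h$ so that points in the images of equal or adjacent cubes are less than $t$ apart. Each image $R_i$ has $\mu(R_i)\asymp h^d$.

Let $a_i$ be the mean of $u$ on $R_i$, and let $\bar a$ be the average of the $a_i$. The grid graph has spectral gap at least $k^{-2}$, so
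$$\sum_i(a_i-\bar a)^2\le k^2\sum_{i\sim j}(a_i-a_j)^2.$$
By Jensen's inequality,
$$(a_i-a_j)^2\lesssim h^{-2d}\iint_{R_i\times R_j}(u(x)-u(y))^2,\qquad \int_{R_i}(u-a_i)^2\lesssim h^{-d}\iint_{R_i\times R_i}(u(x)-u(y))^2,$$
where the integrals are with respect to $\mu$. Combining these bounds gives
$$s^{-2}\min(t,s)^{d+2}\operatorname{Var}_R(u)\lesssim\iint_{x,y\in R,\ |x-y|<t}(u(x)-u(y))^2. \tag{7}$$

For $0<a<K(1)$, let $t_a=\sup\{t:K(t)>a\}\ge1$. Apply (7) with $t=\sigma t_a$ and integrate over $a$. The integral of the right side is at most $2E_R(u)$. On the left,
$$\int_0^{K(1)}\min(t_a,s/\sigma)^{d+2}da\ge(d+2)\int_0^{s/\sigma}t^{d+1}\min(K(t),K(1))\,dt\ge K(1)M(s/\sigma).$$
This proves the lemma. ∎

**Lemma 7.** *If $\mathcal L$ is regular and $M$ is slowly varying, then*
$$T\lesssim\frac{\log(1/r)}G+\frac1{\sigma^{d+2}M(1/\sigma)}.$$

*Proof.* Fix a component $\ell$ and its cluster $C$. Flattening the boundary shows that every point of $\ell$ has a relative neighbourhood in $\ell$ which is a cell of size 1. By compactness and connectedness, $\ell$ is a finite union of such cells, linked by overlaps of positive volume.

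For $x\in C$, the set $N_x=\ell\cap\mathcal B(x,(B+1)r)$ therefore has mass $\gtrsim r^d$. So Lemma 2 applies with $a\asymp r^d$ and $a\gamma\asymp G$. Average the inequality $v(x)^2\le2v(y)^2+2(v(x)-v(y))^2$ over $y\in N_x$, and integrate over $x$. Since $\mu\{x:y\in N_x\}\lesssim r^d$, we obtain
$$\int_Cv^2d\mu\lesssim\int_\ell v^2d\mu+E_C(v)/G. \tag{8}$$

Apply Lemma 6 to each cell, and compare the means on the overlaps, whose masses are bounded below. This gives $\operatorname{Var}_\ell(v)\lesssim E_C(v)/\Phi(1)$. Applying (8) to $v$ minus its mean on $\ell$, and then using (3), shows that we may take $P(m)\lesssim1/G+1/\Phi(1)$ for all $m\le\mu(C)/2$.

Now suppose that $m>a$ is below a sufficiently small constant. Subdivide the cells into cells of size $s\asymp m^{1/d}$, each of mass at least $2m$. If $\mu\{v\ne0\}\le m$, then (3) and Lemma 6 apply on each of them, and $\int_\ell v^2d\mu\lesssim E_C(v)/\Phi(s)$. By (8) and the preceding paragraph, we may thus take
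$$P(m)\lesssim1/G+1/\Phi(m^{1/d}),\qquad a<m\le\mu(C)/2.$$

Since $M(2t)\le2M(t)$ for large $t$, we have $M(1/\sigma)\lesssim s^{-1}M(s/\sigma)$ for $\sigma\lesssim s\le1$. Hence $1/\Phi(s)\lesssim s/\Phi(1)$. The sum in Lemma 2 has $O(\log(1/r))$ terms, and $\sum_jm_j^{1/d}\lesssim1$. The bound follows. ∎

For a Lipschitz density, a component can be any compact connected set, including a single point or a fractal curve. The next bound covers all such components.

**Lemma 8.** *Without any regularity of $\mathcal L$,*
$$T\lesssim\frac{\log(1/r)}G+o\big(\sigma^{-d-2}r^{2-2d}\big).$$

*Proof.* Fix $\ell$ and $C$. Consider the closed grid cubes of side $h=r/(3B\sqrt d)$ which meet $\ell$, and join two of them when they intersect. The resulting graph is connected. We first show that its diameter $N$ satisfies
$$N=o(h^{-d}). \tag{9}$$

Fix $k$ and group the grid into blocks of side $kh$. Call a block full if all of its cubes meet $\ell$. Two cubes in a full block are at graph distance less than $k$, so a shortest path contains at most $k$ cubes of that block. There are $O((kh)^{-d})$ full blocks. Every other block meeting $\ell$ contains a cube lying in $\ell^{kh\sqrt d}\setminus\ell$. Therefore
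$$Nh^d\le O(k^{1-d})+k^d\,\big|\ell^{kh\sqrt d}\setminus\ell\big|.$$
The last volume tends to zero with $h$, because $\ell$ is compact. Letting $h\to0$ and then $k\to\infty$ proves (9).

For a cube $Q$ of the graph, the concentric cube $3Q$ lies in $\ell^{r/B}$. Let $v_Q$ be the mean of $v$ on $3Q$. If $Q$ and $Q'$ are adjacent then $Q\subset3Q\cap3Q'$, so Lemma 6 gives
$$(v_Q-v_{Q'})^2\lesssim\frac{E_{3Q}(v)+E_{3Q'}(v)}{r^d\Phi(r)}.$$
For $x\in C$, choose a cube $Q(x)$ containing a point of $\ell$ nearest to $x$, and put $g(x)=v_{Q(x)}$. The enlarged cubes have bounded overlap. The Cauchy–Schwarz inequality along a shortest path therefore yields
$$(\operatorname{osc}g)^2\lesssim\frac{N\,E_C(v)}{r^d\Phi(r)}.$$

Every point of $3Q(x)$ is within $(B+1)r$ of $x$. So Lemma 2 again applies with $a\asymp r^d$ and $a\gamma\asymp G$, and Jensen's inequality gives $\int_C(v-g)^2d\mu\lesssim E_C(v)/G$.

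Suppose that $\mu\{v\ne0\}\le m\le\mu(C)/2$. Restricting the last integral to $\{v=0\}$ shows that $\min g^2\lesssim E_C(v)/(G\mu(C))$. Consequently
$$\int_Cv^2d\mu\le2\int_C(v-g)^2d\mu+2m\max g^2\lesssim\Big(\frac1G+\frac{mN}{r^d\Phi(r)}\Big)E_C(v).$$
Now apply Lemma 2, using $\sum_jm_j\le1$, (9), and $\Phi(r)\gtrsim\sigma^{d+2}r^{-2}$. ∎

For $0<\theta\le1$ write
$$\beta_*(\theta)=d+2+2(d-1)\theta .$$

**Theorem 9.** *Assume A1, A2 and an admissible scheme. Suppose that one of the following holds.*

*(i) $\mathcal L$ is regular and $M$ is slowly varying.*

*(ii) $r_n\asymp\sigma_n^\theta$, and $K(t)=O(t^{-\beta})$ for some $\beta\ge\beta_*(\theta)$.*

*Then, for each of the three Laplacians, $\rho\to0$ and $e_c/e_{c+1}\to0$ almost surely.*

*In case (i), and in case (ii) with $\beta>\beta_*(\theta)$, there is also a sequence $f_n$, depending only on $d$, $K$ and the scheme, such that $e_c/f_n\to0$ and $e_{c+1}/f_n\to\infty$ almost surely. The number of eigenvalues below $f_n$ is therefore eventually equal to $c$.*

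*Proof.* The clusters are eventually separated by a fixed distance $\Delta\in(0,1]$, so $\kappa\le K(\Delta/\sigma)$. By Lemmas 1, 3 and 5, the first assertion follows if $K(\Delta/\sigma)T\to0$. Assumption K2 gives
$$K(\Delta/\sigma)\log(1/r)/G\lesssim r^{b-d}\log(1/r)\to0.$$
In case (i), the remaining term is $K(\Delta/\sigma)/(\sigma^{d+2}M(1/\sigma))$, which tends to zero by (4). In case (ii), it is
$$o\big(\sigma^{\beta-d-2}r^{2-2d}\big)=o\big(\sigma^{\beta-\beta_*(\theta)}\big),$$
which tends to zero even when $\beta=\beta_*(\theta)$.

For the second assertion, let $J_n=1/\Phi(1)$ in case (i) and $J_n=\sigma^{-d-2}r^{2-2d}$ in case (ii). The same estimates show that, for each fixed large $k$,
$$K\Big(\frac1{k\sigma}\Big)\Big(\frac{\log(1/r)}{r^dK(kr/\sigma)}+J_n\Big)\to0.$$
This expression does not involve $p$. Choose $k_n\to\infty$ so slowly that $k_n\sigma_n\le1$ and the limit still holds with $k=k_n$. Set $f_n=K(1/(k_n\sigma_n))$. Then $f_nT\to0$, while K2 gives $\kappa/f_n\le A(k_n\Delta)^{-b}\to0$. Lemma 3 completes the proof. ∎

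**Remark.** Under (1), and with $r_n\asymp\sigma_n^\theta$, case (ii) holds for every $\beta$ and the proof gives $\rho\lesssim\exp(-(\Delta/(2\sigma))^\alpha)$. If also $\sigma_n<(\log n)^{-\nu}$ with $\nu>1/\alpha$, this is smaller than every power of $n$. By (2), we then recover Hofmeyr's limits for the pairwise distances under $\mathbf L$ and $\mathbf L_{\rm N}$. Consistency itself needs no such upper bound on $\sigma_n$, even for the Gaussian kernel.

### 4.5 Necessity of the Kernel Conditions

The lower bound for Lipschitz densities uses a connected set along which a function can change at very little cost.

**Lemma 10.** *Let $1<\zeta<d$, and let $z_0,z_1$ be the centres of the faces $x_1=0$ and $x_1=1$ of $U=[0,1]^d$. There is a compact connected set $\Gamma\subset U$ with $|\Gamma|=0$ and $\Gamma\cap\partial U=\{z_0,z_1\}$. It carries a function $\psi:\Gamma\to[0,1]$ which equals 0 near $z_0$, equals 1 near $z_1$, and satisfies $|\psi(x)-\psi(y)|\lesssim|x-y|^\zeta$.*

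*Proof.* Put $m=2^d$ and $q=m^{-1/\zeta}<1/2$. Choose homotheties $S_1,\dots,S_m$ of ratio $q$ such that the cubes $S_iU$ are disjoint and lie in the interior of $U$.

Choose disjoint polygonal arcs $I_0,\dots,I_m$ in $U$, where $I_0$ joins $z_0$ to $S_1z_0$, $I_i$ joins $S_iz_1$ to $S_{i+1}z_0$ for $0<i<m$, and $I_m$ joins $S_mz_1$ to $z_1$. Apart from their endpoints, the arcs must avoid $\partial U$ and the small cubes. They can be drawn in succession even in the plane. Each arc before the last attaches a new cube to the outer boundary, and so leaves the remaining region connected.

Let $\Gamma_0=U$ and $\Gamma_{k+1}=\bigcup_iI_i\cup\bigcup_iS_i\Gamma_k$. These are decreasing compact connected sets, of volume $(mq^d)^k\to0$. Their intersection $\Gamma$ is compact and connected, and $\Gamma=\bigcup_iI_i\cup\bigcup_iS_i\Gamma$.

Define $\psi$ by
$$\psi=i/m\ \text{ on }I_i,\qquad\psi(S_ix)=(i-1+\psi(x))/m.$$
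These rules define a contraction on the functions $\Gamma\to[0,1]$ taking the values 0 and 1 at $z_0$ and $z_1$, so they have a unique solution. Near $z_0$ the set $\Gamma$ coincides with $I_0$, and near $z_1$ it coincides with $I_m$. Hence $\psi$ is constant near each of these points, and therefore near every junction of an arc $I_i$ with a copy $S_j\Gamma$.

By compactness, two points which are not in a common copy $S_i\Gamma$ either have the same value of $\psi$ or are at least a fixed distance apart. For two distinct points in a common copy, applying $S_i^{-1}$ leaves $|\psi(x)-\psi(y)|/|x-y|^\zeta$ unchanged, since $q^\zeta=1/m$. After finitely many such steps the points are no longer in a common copy. This proves the inequality. ∎

The next theorem gives a strong form of failure. The representation is spread out, yet it has nearly the same distribution on the two clusters.

**Theorem 11.** *Fix an admissible scheme and one of the three Laplacians. Suppose that one of the following holds.*

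*(i) $\liminf_n K(1/\sigma_n)/(\sigma_n^{d+2}M(1/\sigma_n))>0$.*

*(ii) $r_n\asymp\sigma_n^\theta$ and $K(t)\asymp(1+t)^{-\beta}$, with $d+2\le\beta<\beta_*(\theta)$.*

*Then there is $\varepsilon_0>0$ with the following property. For every $\delta>0$ there is a density satisfying A1 and A2 with $\lambda=1/2$ and $c=2$ such that, almost surely for all large $n$:*

1. *$\mu\{|F-z|>\varepsilon_0\}\ge\varepsilon_0$ for every $z\in\mathbb R^2$;*
2. *the uniform distributions on $C_1$ and $C_2$ have a coupling $(Y_1,Y_2)$ with $\mathbb P(|F(Y_1)-F(Y_2)|>\delta)\le\delta$.*

*In case (i) the density is $C^\infty$. In both cases, if $\delta$ is small enough then $\rho>1/2$ for all large $n$.*

*Proof.* We use parameters $0<g\le\tau\le1/4$, with $1/g$ an integer. Unless stated otherwise, the constants in this proof do not depend on $\tau$, $g$ or $\delta$. The size of $n$ required may depend on them.

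*Step 1: the densities.* Divide the two unit cubes
$$\big([-1,0]\cup[3\tau,1+3\tau]\big)\times[0,1]^{d-1}$$
into cubes $Q$ of side $g$. Cut each $Q$ into five equal slices perpendicular to the first axis. Let $Q_1$ and $Q_2$ be the closed second and fourth slices. For each $l\in\{1,2\}$ the boxes $Q_l$ stack into parallel slabs, and the two families of slabs alternate.

Add the segments $[-1,1+3\tau]\times\{y_l\}$, where $y_1=(-\tau,0,\dots,0)$ and $y_2=(1+\tau,0,\dots,0)$ in $\mathbb R^{d-1}$. Join each slab of family $l$ to segment $l$ by a segment of length $\tau$ parallel to the second axis. This gives two disjoint compact connected sets $\Sigma_1,\Sigma_2$, each of volume $2/5$.

In case (i), enlarge $\Sigma_1$ and $\Sigma_2$ slightly to disjoint, connected, compact domains $\ell_1$ and $\ell_2$ with smooth boundaries. For example, take components of regular superlevel sets of smooth bump functions. Choose a smooth $p$ which equals $\lambda$ with non-zero gradient on their boundaries, exceeds $\lambda$ slightly inside them, and falls to zero in thin collars outside. Put the remaining mass in a distant bump of height less than $\lambda/2$. Both $|\ell_l\setminus\Sigma_l|$ and $\max p-\lambda$ can be made arbitrarily small.

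In case (ii), choose $\zeta\in(1,d)$ with
$$\beta<d+2+2(\zeta-1)\theta\le d+2\zeta. \tag{10}$$
Replace the part $\tau\le x_1\le2\tau$ of each long segment by a translate of $\tau\Gamma$, with $\Gamma$ from Lemma 10. Call the resulting sets $\ell_1$ and $\ell_2$. Let
$$p(x)=\big(\lambda-\Lambda\operatorname{dist}(x,\ell_1\cup\ell_2)\big)_+,$$
with $\Lambda$ chosen to make the total mass one. This is possible because the mass varies continuously from $\infty$ to $2/5$ as $\Lambda$ increases.

In both cases A1 and A2 hold, $p\le1$, and $V$ lies in a fixed bounded set. Part 2 of Lemma 5 gives $\bar w\lesssim1$. Once $\sigma$ is small compared with $g$, it also gives $w\gtrsim1$ on the slabs. The law of large numbers gives $\mu(Q_l)\asymp g^d$. Every point of $V$ is within $O(\tau)$ of the two unit cubes, so there are constants $c_1>0$ and $A_1\ge\sqrt d$ with
$$\mu(\mathcal B(x,A_1\tau))\ge2c_1\tau^d,\qquad x\in V. \tag{11}$$
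Put $H(s)=s^dK(A_1s/\sigma)$. For fixed $s\le s'$ and large $n$, K2 gives
$$H(s')\le A(s/s')^{b-d}H(s). \tag{12}$$

*Step 2: a small eigenvalue.* We show that, for $\tau\le 1/A_1$,
$$e_2\lesssim\tau^\omega H(\tau),\qquad\text{where }\omega=\min(1,b-d). \tag{13}$$
Each test function $\varphi$ below satisfies $\varphi\le0$ on the left slabs, and $\varphi\ge1/2$ on a fixed fraction of the right slabs. Thus $\min_a\int(\varphi-a)^2w\,d\mu\gtrsim1$, and $e_2\lesssim E_V(\varphi)$.

In case (i), take $\varphi(x)=x_1$. Summing over dyadic annuli gives
$$E_V(\varphi)\lesssim\sigma^{d+2}M(1/\sigma)\lesssim K(1/\sigma)\asymp H(1/A_1).$$
Now (13) follows from (12).

In case (ii), define $\psi$ on $\mathcal L$ to be 0 where $x_1\le\tau$, 1 where $x_1\ge2\tau$, and the function of Lemma 10 on the two copies of $\Gamma$. It is constant near the junctions, so $|\psi(x)-\psi(y)|=O(|x-y|^\zeta)$ on $\mathcal L$. Here and in (14) and (15), the constants in $O(\cdot)$ may depend on the density.

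Take a maximal $r$-separated set $\{z_k\}$ in $\mathcal L$. On $\mathcal L^{Br}$, the functions $((B+2)r-|x-z_k|)_+$ have sum at least $r$. Divide by this sum to obtain a partition of unity $\{\pi_k\}$. Boundedly many of its members are non-zero at any point, and each has Lipschitz constant $O(1/r)$.

Set $\varphi=\sum_k\psi(z_k)\pi_k$. If $x,y\in\mathcal L^{Br}$ and $z\in\mathcal L$ is nearest to $x$, then
$$\varphi(x)-\varphi(y)=\sum_k(\psi(z_k)-\psi(z))(\pi_k(x)-\pi_k(y))=O\big(|x-y|\,(r+|x-y|)^{\zeta-1}\big). \tag{14}$$
Sum over dyadic annuli, using $\beta\ge d+2$ and (10). Uniformly in $x\in V$, this gives
$$\int W(x,y)(\varphi(x)-\varphi(y))^2d\mu(y)=O\big(r^{2\zeta-2}\sigma^{d+2}\log(1/\sigma)+\sigma^\beta\big)=O(\sigma^\beta). \tag{15}$$

Let $Z=\{\tau/2\le x_1\le5\tau/2\}$. Since $|\mathcal L\cap Z|=0$, the law of large numbers, applied to fixed neighbourhoods of this set, gives $\mu(Z)\to0$. By (15), the pairs with a point in $Z$ contribute $o(\sigma^\beta)$ to $E_V(\varphi)$.

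For large $n$, $\varphi$ equals 0 to the left of $Z$ and 1 to its right. Of the remaining pairs, therefore, only those on opposite sides contribute. A point on the left, at distance $t\ge2\tau$ from the half-space to the right of $Z$, has total weight $\lesssim\sigma^\beta t^{d-\beta}$ to that half-space. The points with $2^j\tau\le t<2^{j+1}\tau$ have mass $\lesssim2^j\tau$. Since $\beta>d+1$, summing over $j$ gives
$$E_V(\varphi)\lesssim\sigma^\beta\tau^{d+1-\beta}\asymp\tau H(\tau).$$
This proves (13).

*Step 3: the representation is spread out.* Since $u_1$ is constant, only $u=u_2$ matters. Fix $z\in\mathbb R$ and $t>0$, and let $v=(|u-z|-t)_+$. Then $E_V(v)\le E_V(u)=e_2$.

If $\mu\{v>0\}\le c_1\tau^d$, then (11) gives $E_V(v)\ge c_1H(\tau)\int v^2d\mu$. As $u$ has mean zero and unit norm in $L^2(w\mu)$, it follows from (13) that
$$1\le\int(u-z)^2w\,d\mu\lesssim t^2+\int v^2d\mu\lesssim t^2+\tau^\omega.$$
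Fix $t$ and $\tau$ so small that this is impossible. Conclusion 1 then holds with $\varepsilon_0=\min(t,c_1\tau^d)$, which does not depend on $g$ or $\delta$.

*Step 4: the clusters are confounded.* Choose one of the $2g^{-d}$ cubes $Q$ uniformly at random. Then choose $Y_1'$ and $Y_2'$ independently and uniformly from $V\cap Q_1$ and $V\cap Q_2$. These points are within $A_1g$ of each other. By (12) and (13),
$$\mathbb E\,(u(Y_1')-u(Y_2'))^2\lesssim\frac{g^{-d}E_V(u)}{K(A_1g/\sigma)}=\frac{e_2}{H(g)}\lesssim(g/\tau)^{b-d}.$$
Choose $g$ so small that $|u(Y_1')-u(Y_2')|>\delta$ has probability at most $\delta/3$.

Almost surely, $\mu(Q_l)\to\int_{Q_l}p$ and $\mu(C_l)\to\int_{\ell_l}p$. In case (ii) these limits are $\lambda g^d/5$ and $2\lambda/5$. In case (i) the construction makes them as close to these values as we wish. For large $n$, the law of $Y_l'$ is thus within total variation distance $\delta/3$ of the uniform law on $C_l$. Coupling $Y_l'$ with a uniform point $Y_l$ of $C_l$ gives conclusion 2.

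Finally, $v_1,v_2\lesssim1$. If $\rho\le1/2$, then (2) bounds all distances between the embedded clusters below by a constant independent of $\delta$. For small $\delta$ this contradicts conclusion 2. ∎

We can now state the main result.

**Theorem 12.** *Let $K$ satisfy K1 and K2, and use any of the three Laplacians. Consider densities and levels satisfying A1 and A2.*

*(a) Spectral clustering is consistent for all $C^1$ densities and all admissible schemes if and only if $M$ is slowly varying.*

*(b) Let $K(t)\asymp(1+t)^{-\beta}$ with $\beta>d$, and fix any admissible scheme with $r_n\asymp\sigma_n^\theta$, where $0<\theta\le1$. Spectral clustering is consistent for all $C^1$ densities if and only if $\beta\ge d+2$. It is consistent for all Lipschitz densities if and only if*
$$\beta\ge d+2+2(d-1)\theta.$$

*Proof.* Sufficiency follows from Theorem 9. For this, recall that level sets of $C^1$ densities satisfying A2 are regular, and note that (4) holds in (b) when $\beta\ge d+2$.

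If $M$ is not slowly varying, then the ratio in (4) is bounded away from zero along some sequence $t_j\to\infty$. Take $\sigma_n=r_n=1/t_{j(n)}$, where $j(n)\to\infty$ so slowly that eventually $\sigma_n\ge1/\log n$. With the standard density estimator this scheme is admissible, and Theorem 11(i) applies. This proves (a).

In (b), if $\beta<d+2$ then $M(t)\asymp t^{d+2-\beta}$ for large $t$, so Theorem 11(i) applies to every admissible scheme. If $d+2\le\beta<\beta_*(\theta)$, then Theorem 11(ii) applies. ∎

## 5 Discussion

Recovering level set components demands much less of the kernel than recovering maximum margins. For smooth densities, the exact requirement is the slow variation of the truncated second moment, which is also the classical condition for attraction to a Gaussian law. For Lipschitz densities, the parts of a component may be linked only through a fractal curve. The critical exponent then lies between $d+2$ and $3d$, according to how much the truncation thickens that curve.

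The results have three limits. The characterisations are within the class K1–K2, which excludes compactly supported kernels. For Lipschitz densities, necessity is proved only for power law tails. At $\beta=\beta_*(\theta)$ we obtain exact recovery for known $c$, and $e_c/e_{c+1}\to0$, but no eigenvalue threshold which works for all densities.
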